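\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\model}{{\textsf{model}}}
\newcommand{\hold}{{\textsf{hold}}}

\begin{document}
\title{Fundamental Limits of Minimax Classifiers for Every Model Class and Every Imbalance Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimax classifier protects its worst class, but it has been unclear how much protection a finite imbalanced training set can provide. For noise-free labels, we answer this question for every model class and every list of per-class sample sizes. We characterize the whole region of per-class accuracies that a learner can guarantee by a combinatorial exchange condition. The characterization is exact up to an additive $\epsilon$ and a factor in the sample sizes that depends on $\epsilon$ alone. Within this tolerance, the optimal worst-class accuracy is always the reciprocal of an integer. For networks with a shared backbone and a linear head, we give an explicit version of the condition in terms of trees of classes, up to a logarithmic factor. The integer is then computed from the sample sizes by a one-line recursion. The limit is attained by repeatedly refitting the head on the classes that fail a validation test, and the same algorithm handles noisy labels. We also prove two separations. An arbitrarily small noise rate can reduce the optimal worst-class accuracy from nearly one to nearly zero, and a single linear head can have vanishing worst-class accuracy where the optimum is one half.
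\end{abstract}

\begin{IEEEkeywords}
Minimax classification, imbalanced data, worst-class accuracy, sample complexity
\end{IEEEkeywords}

\section{Introduction}

A classifier with high average accuracy may still fail on some classes, and it then fails whenever the test prior favors them. Loss modifications such as logit adjustment~\cite{menon,kini} correct the bias caused by unequal class sizes. Minimax training~\cite{sagawa,wat} goes further and optimizes against the least favorable prior. Choi and Seo~\cite{choi} designed such an algorithm for the case in which the minority classes have few samples. It improves on earlier methods, yet on imbalanced CIFAR100 its worst-class accuracy stays below half of its balanced accuracy.

This raises the question of how much of such a gap any algorithm could remove. Existing generalization bounds~\cite{choi,wat,xu,saito} do not answer it. They compare the complexity of the entire model with the size of the smallest class, so they give no information when that class is small. The theory of multiclass learning~\cite{ds,bcdmy,pabbaraju} is sharp, but it concerns one overall error rate and one total sample size.

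In this paper, we fix the number of samples of each class and ask which per-class accuracies can be guaranteed. Our main contributions are as follows.

\begin{itemize}
\item For every model class and noise-free labels, we characterize the achievable accuracy vectors (Theorem~\ref{thm:main}). The tolerance does not depend on the model, the number of classes, or the imbalance ratio. As a consequence, the optimal worst-class accuracy can have long plateaus only near $1,\frac12,\frac13,\ldots$ (Corollary~\ref{cor:recip}).

\item For neural networks, we describe this region explicitly for every imbalance profile (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The algorithm that attains it starts from any trained network, solves a bounded number of convex programs, and allows arbitrary label noise.

\item We show that noise-free and noisy learning are not equivalent under the worst-class criterion (Theorem~\ref{thm:noise}). We also show that methods that return one linear head on fixed features can be arbitrarily far from optimal, whatever their loss function or target prior (Theorem~\ref{thm:single}).
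\end{itemize}

Section~\ref{sec:def} defines the problem and reviews related work. Section~\ref{sec:main} presents the results, Section~\ref{sec:ex} evaluates them for several types of imbalance, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Problem Definition and Related Work}\label{sec:def}

There are $K\ge2$ classes and an instance space $\mathcal X$, which we take to be countable to avoid questions of measurability. A \emph{problem} is a list $P=(P_1,\ldots,P_K)$ of class-conditional distributions. A \emph{profile} is a vector $\bn=(n_1,\ldots,n_K)$ of positive integers, with sum $N$. A learner receives $n_y$ samples from each $P_y$, all independent, and may use internal randomness. It returns a randomized classifier $g$, where $g(y|x)\ge0$ and $\sum_y g(y|x)\le1$. The accuracy on class $y$ is
\begin{align}
A_y(g):=\E_{X\sim P_y}[g(y|X)].
\end{align}
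Thus $\min_yA_y(g)$ is the accuracy under the adversarial prior.

A \emph{model class} $\cH$ is a set of maps $h:\mathcal X\to[K]\cup\{*\}$, where $*$ always counts as an error. A labeled dataset is \emph{realizable} if some $h\in\cH$ fits it without error. A problem is \emph{noise-free} if some $h\in\cH$ has $A_y(h)=1$ for all $y$; we assume that such a problem exists. For a general problem, let $A^*:=\sup_{h\in\cH}\min_yA_y(h)$.

A vector $\ba\in[0,1]^K$ is \emph{achievable at $\bn$} if some learner satisfies $\E[A_y(g)]\ge a_y$ for every class $y$ and every noise-free problem. The optimal worst-class accuracy is
\begin{align}
\alpha(\bn):=\sup\{a:(a,\ldots,a)\text{ is achievable at }\bn\}.
\end{align}

We write $u_+=\max(u,0)$, coordinatewise for vectors. Throughout, $0<\epsilon,\delta<1$. We use Hoeffding's inequality in the following form: a sum of at most $m$ independent $[0,1]$-valued variables exceeds its mean by more than $\sqrt{mz/2}$ with probability at most $e^{-z}$, and the same holds for the lower tail. In particular, averaging $\lceil\log(K/\delta)/(2\epsilon^2)\rceil$ independent runs turns achievability into the guarantee that, with probability $1-\delta$, $A_y(g)\ge a_y-\epsilon$ for all $y$ at once.

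\subsection{Related Work for Worst-Class Learning}

The bounds in~\cite{choi,wat,xu,saito} are based on uniform convergence and give sufficient conditions for a small worst-class error. Mor and Carmon~\cite{mor} analyze particular linear methods on Gaussian mixtures. Multi-distribution learning also studies a maximum of several errors, but its optimal algorithms request further samples from the difficult distributions~\cite{blum,hmq}. That option is unavailable for a rare class. Our Algorithm~\ref{alg} borrows from Blum et al.~\cite{blum} the idea of retraining on the distributions that are not yet satisfied. Here the progress comes from a smaller head, since the sample is fixed.

\subsection{Related Work for Multiclass Learning}

Overall accuracy is governed by one-inclusion hypergraphs~\cite{hlw,ds} and by the Daniely--Shalev-Shwartz dimension~\cite{bcdmy,cp}, for which Pabbaraju~\cite{pabbaraju} recently obtained optimal bounds. The learner in Theorem~\ref{thm:main}(a) adapts the greedy orientation of these hypergraphs.

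The closest precedent for Corollary~\ref{cor:recip} is due to Brukhim, Daniely, Mansour, and Moran~\cite{bdmm}. They use boosting to prove that the best overall accuracy of a weak learner is the reciprocal of the smallest learnable list size. Bressan et al.~\cite{dice} extend boosting to cost-sensitive and multi-objective losses. These works do not constrain the sample size of each class. The quantity in~\cite{bdmm} equals one for every learnable model class, whereas our plateaus occur for linear classifiers whose balanced accuracy is already close to one. To our knowledge, no earlier published result characterizes the achievable per-class accuracies at a prescribed profile.

\section{Main Results}\label{sec:main}

We first treat arbitrary model classes. We then make the answer explicit for networks and give the two separations.

\subsection{Exchange Condition for Arbitrary Model Classes}

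A \emph{pool} for $\bn$ is a list of $N+1$ instances. Repetitions are allowed, and different positions count as different members. An \emph{arrangement} $q$ sets one member aside as the query $x_q$ and assigns $n_y$ of the others to each class $y$. Giving the query the label $y$ produces a labeling of the whole pool, the \emph{$y$-completion} of $q$. Class $y$ now has $n_y+1$ members, and any of them can be set aside as a new query. The resulting $n_y+1$ arrangements are the \emph{$y$-exchanges} of $q$.

Let $\cQ$ be a set of arrangements of one pool. A label $y$ is \emph{live} at $q\in\cQ$ if
\begin{enumerate}
\item the $y$-completion of $q$ is realizable, and
\item more than $\epsilon(n_y+1)$ of the $y$-exchanges of $q$ lie in $\cQ$.
\end{enumerate}
We say that $\ba$ is \emph{$\epsilon$-blocked at $\bn$} if some pool has a nonempty set $\cQ$ such that
\begin{align}
\sum_{y\text{ live at }q}a_y>1\quad\text{for every }q\in\cQ.
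\end{align}
In words, the plausible labels of every query demand more than one prediction in total, and this conflict persists when the query is exchanged with a training sample. The condition involves neither distributions nor learners. Our main theorem, proved in Appendix~\ref{app:main}, states that it is the only obstruction.

\begin{theorem}\label{thm:main}
Let $k=\lceil6/\epsilon^2\rceil$ and $r=k^2(k+1)$. The following hold for every $K$, $\cH$, $\bn$, and $\ba\in[0,1]^K$.
\begin{itemize}
\item[(a)] If $\ba$ is not $\epsilon$-blocked at $\bn$, then $(1-\epsilon)\ba$ is achievable at $\bn$.
\item[(b)] If $\ba$ is achievable at $\bn$, then $(\ba-\epsilon)_+$ is not $\epsilon$-blocked at $r\bn$.
\end{itemize}
\end{theorem}

For the minimax criterion, the condition depends on one integer. Let $\omega_\epsilon(\bn)$ be the largest $L$ such that some pool has a nonempty $\cQ$ with at least $L$ live labels at every $q\in\cQ$. The exchanges of a single realizable completion show that $\omega_\epsilon(\bn)\ge1$.

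\begin{corollary}\label{cor:recip}
For every model class and every profile,
\begin{align}
\frac{1-\epsilon}{\omega_\epsilon(\bn)}\le\alpha(\bn)\le\frac1{\omega_\epsilon(r\bn)}+\epsilon.
\end{align}
In particular, for every integer $L\ge1$,
\begin{align}\label{eq:jump}
\alpha(\bn)>\frac1{L+1}+\epsilon\quad\Longrightarrow\quad\alpha(r\bn)\ge\frac{1-\epsilon}L.
\end{align}
\end{corollary}
\begin{IEEEproof}
The vector $(a,\ldots,a)$ is $\epsilon$-blocked at $\bn$ exactly when $a\,\omega_\epsilon(\bn)>1$, so both bounds follow from Theorem~\ref{thm:main}. The premise of \eqref{eq:jump} and the upper bound give $\omega_\epsilon(r\bn)\le L$. The lower bound at $r\bn$ then gives the conclusion.
\end{IEEEproof}

For example, if every class can be guaranteed $34\%$ accuracy, then every class can be guaranteed $49\%$ after all class sizes are multiplied by one absolute constant. Going from $49\%$ to $51\%$, however, may require a factor that is polynomial in $K$; see Section~\ref{sec:ex}.

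\medskip
\noindent\textbf{Analysis:} Part (b) is the delicate direction. A blocking set may involve only an $\epsilon$ fraction of each class. A learner could give up those points and compensate on the others, so counting the conflicts directly does not give the right accuracy. The next proposition shows that such compensation is never needed: an achievable accuracy can be delivered at almost every test point, without changing the proportions of the classes. The proof runs boosting by filtering~\cite{freund}, with logistic weights as in~\cite{filterboost}, separately inside each class.

\begin{proposition}\label{pro:boost}
Suppose that $\ba$ is achievable at $\bn$, and let $k\ge1$ be an integer. There is a learner at profile $k^2(k+1)\bn$ whose output $\bar g$ satisfies
\begin{align}\label{eq:pointwise}
\E\big[(a_y-\bar g(y|X))_+\big]\le 2/k
\end{align}
for every noise-free problem and every $y$, where $X\sim P_y$ is an independent test point.
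\end{proposition}
\begin{IEEEproof}
Let $\varphi(u)=k\log(1+e^{u/k})$. Then $\varphi(u)\ge u_+$, $0<\varphi'<1$, and $\varphi''\le1/(4k)$. We build $g_1,\ldots,g_T$ in $T=k^2$ rounds and return their average $\bar g$. Define
\begin{align*}
u_{t,y}(x)=\sum_{s<t}\big(a_y-g_s(y|x)\big),\qquad w_{t,y}=\varphi'(u_{t,y}).
\end{align*}
Round $t$ uses $(k+1)n_y$ fresh samples of class $y$. Each of the first $kn_y$ is kept independently with probability $w_{t,y}(x)$. If at least $n_y$ are kept, class $y$ \emph{succeeds} and submits the first $n_y$ kept samples. Otherwise, it submits its last $n_y$ samples, which were not filtered. The given learner turns the submitted samples into $g_t$.

Condition on the earlier rounds, and let $p=\E_{P_y}[w_{t,y}]>0$. Condition further on which positions are kept in all classes. The submitted samples are then independent. Those of a class $z$ have law proportional to $w_{t,z}P_z$ if $z$ succeeds, and law $P_z$ otherwise. These laws form a noise-free problem. Hence the conditional expectation of $w_{t,y}(X)(a_y-g_t(y|X))$ is at most $0$ if $y$ succeeds. It is at most $p$ in any case.

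The number $J$ of kept samples of class $y$ is binomial with parameters $kn_y$ and $p$. Therefore
\begin{align*}
p\Pr[J<n_y]\le p\,n_y\E\Big[\frac1{J+1}\Big]\le\frac{n_y}{kn_y+1}\le\frac1k.
\end{align*}
Since $|a_y-g_t(y|X)|\le1$, Taylor's theorem shows that $\E[\varphi(u_{t,y}(X))]$ increases by at most $1/k+1/(8k)$ in each round. Thus
\begin{align*}
\E[u_{T+1,y}(X)_+]\le k\log2+9k/8<2k.
\end{align*}
Dividing by $T$ proves \eqref{eq:pointwise}.
\end{IEEEproof}

The guarantee for one class holds regardless of which other classes succeed. No union bound over the classes is needed, which is why $r$ is independent of $K$.

\subsection{Tree Condition for Neural Networks}

A network predicts $\arg\max_y\langle w_y,\phi(x)\rangle$, and it predicts $*$ in case of a tie. The \emph{head} consists of arbitrary vectors $w_y\in\mathbb R^d$. The \emph{backbone} $\phi:\mathcal X\to\mathbb R^d$ comes from a family of at most $2^B$ maps. This covers any architecture whose shared weights are stored in $B$ bits.

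Our algorithm uses only the following form of sample compression~\cite{lw}. Let $B\ge0$ and $d\ge1$ be integers. Call $\cH$ \emph{$(B,d)$-compressible} if, for each nonempty $S\subseteq[K]$, there is a fixed rule that builds a classifier from $B$ bits and a sequence of at most $d|S|$ labeled samples, such that every realizable dataset with labels in $S$ is fitted without error by a classifier built from some bits and some of its own samples.

Networks are $(B,d)$-compressible by the support vector argument; see also~\cite{ds}. The bits name a backbone that fits the data. Among the heads $(w_y)_{y\in S}$ with $\langle w_y-w_z,\phi(x)\rangle\ge1$ for all samples $(x,y)$ and all $z\in S\setminus\{y\}$, take the one of least Euclidean norm. It is a nonnegative combination of the normals of active constraints. By Carath\'eodory's theorem, at most $d|S|$ of these suffice. The same head is therefore the least-norm solution for the corresponding samples alone.

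For $b\ge0$ and $c>0$, give each class the branching number
\begin{align}
k_y=\begin{cases}1&\text{if }n_y\le b,\\ \lceil n_y/c\rceil&\text{otherwise.}\end{cases}
\end{align}
A \emph{confusion tree} is a rooted tree whose nodes are distinct classes and in which every internal node $y$ has exactly $k_y$ children. A \emph{branch} is a path from the root to a leaf, and the root is at level one. Define
\begin{align}
W_{b,c}(\ba):=\max_{\text{confusion trees}}\ \min_{\text{branches}}\ \sum_{y\in\text{branch}}a_y.
\end{align}
The next two theorems state that $\ba$ is achievable essentially if and only if $W_{b,c}(\ba)\le1$, with $b\approx B$ and $c\approx d$. Their proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{algorithm}[t]
\caption{Refitting on the unsatisfied classes}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} training data, target $\ba$, and $\epsilon,b,c$
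\STATE $R\leftarrow\lceil2/\epsilon\rceil$, $t_y\leftarrow\lfloor Ra_y\rfloor$, $Z\leftarrow\{y:n_y\le\max(b,c)\}$
\STATE Put $\lceil n_y/2\rceil$ samples of each class in $D_\model$ and the rest in $D_\hold$
\STATE Train $\hat h\in\cH$ on $D_\model$ by any method
\STATE $D^+\leftarrow$ the samples of $D_\model$ on which $\hat h$ is correct
\STATE $\hat A_y\leftarrow$ class-$y$ accuracy of $\hat h$ on $D_\model$ for $y\notin Z$, and $\hat A_y\leftarrow1$ for $y\in Z$
\STATE $\mathcal E\leftarrow$ $t_y$ copies of the constant classifier $y$, for each $y\in Z$
\STATE $S_1\leftarrow\{y\notin Z:t_y\ge1\}$, $R'\leftarrow R-\sum_{y\in Z}t_y$
\FOR{$\ell=1$ \textbf{to} $R'$, stopping if $S_\ell=\emptyset$}
\STATE Add to $\mathcal E$ a compressed classifier $h_\ell$ that fits the samples of $D^+$ with labels in $S_\ell$, chosen by a fixed rule
\STATE Class $y\in S_\ell$ \emph{passes} if the class-$y$ accuracy of $h_\ell$ on $D_\hold$ is at least $\hat A_y-\epsilon/3$
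\STATE $S_{\ell+1}\leftarrow\{y\in S_\ell: y\text{ has passed fewer than }t_y\text{ times}\}$
\ENDFOR
\STATE \textbf{Output:} $g(y|x)=\frac1R\sum_{h\in\mathcal E}\mathbf 1[h(x)=y]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\cH$ be $(B,d)$-compressible, and set
\begin{align}
b_+=\frac{144B}{\epsilon^2},\qquad c_+=\frac{7000\,d\log(2N/\delta)}{\epsilon^3}.
\end{align}
Suppose that $W_{b_+,c_+}(\ba)\le1$. Then, for every problem, noisy or not, Algorithm~\ref{alg} with $(b,c)=(b_+,c_+)$ satisfies, with probability at least $1-\delta$,
\begin{align}
A_y(g)\ge a_y\hat A_y-\epsilon\quad\text{for all }y.
\end{align}
\end{theorem}

The right side involves \emph{training} accuracies, which equal one for a network that interpolates its data.

The converse requires a specific architecture. For even $d$ and $B\ge1$, let $\cN(B,d)$ be the networks on $\mathcal X=\mathbb Q^{d/2}$ with backbone $\phi(x)=(x,\psi(x))$. Here $\psi$ is any ReLU network with $d/2$ outputs and integer parameters, whose nonzero parameters and their positions can be listed in binary in fewer than $B$ bits. The empty list gives $\psi=0$, so $\cN(1,d)$ consists of the ordinary linear classifiers.

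\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $d\ge C/\epsilon$ and
\begin{align}
b_-=\frac{\epsilon^2B}{C\log(2N/\epsilon)},\qquad c_-=\frac{\epsilon^2d}{C}.
\end{align}
If $\ba$ is achievable at $\bn$ for $\cN(B,d)$, by any learner, then $W_{b_-,c_-}((\ba-\epsilon)_+)\le1$.
\end{theorem}

\medskip
\noindent\textbf{Minimax Accuracy:} The integer $\Lambda_{b,c}:=W_{b,c}(1,\ldots,1)$ is easy to compute. Order the classes so that $n_1\le\cdots\le n_K$, and iterate
\begin{align}\label{eq:rec}
T_1=1,\qquad T_{j+1}=1+\sum_{y\le T_j}k_y
\end{align}
until $T_j>K$. Then $\Lambda_{b,c}=\max\{j:T_j\le K\}$. To see this, consider a tree whose branches all have at least $L$ nodes. For $j<L$, the number of nodes in its top $j+1$ levels is one plus the sum of $k_y$ over its top $j$ levels. Since $k_y$ is nondecreasing in $y$, induction gives at least $T_L$ nodes. Filling the tree level by level in the order $1,2,\ldots$ uses exactly $T_L$ nodes.

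\begin{corollary}\label{cor:net}
For $\cN(B,d)$ with $d\ge C/\epsilon$, and with $\delta=\epsilon$,
\begin{align}\label{eq:sandwich}
\frac1{\Lambda_{b_+,c_+}}-2\epsilon\le\alpha(\bn)\le\frac1{\Lambda_{b_-,c_-}}+\epsilon.
\end{align}
Moreover, for every $(B,d)$-compressible class and every $\delta$, there is a learner that on every problem attains $\min_yA_y(g)\ge A^*/\Lambda_{b_+,c_+}-2\epsilon$ with probability at least $1-2\delta$.
\end{corollary}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:lower} for constant vectors. For the other claims, apply Theorem~\ref{thm:upper} with $a_y=1/\Lambda_{b_+,c_+}$, and choose $\hat h$ to maximize $\min_y\hat A_y$. On a noise-free problem all $\hat A_y$ equal one, which gives the lower bound. In general, fix $h\in\cH$ with $\min_yA_y(h)\ge A^*-\epsilon/2$. By Hoeffding's inequality, its training accuracy is at least $A^*-\epsilon$ on every $y\notin Z$, except with probability $K\exp(-c_+\epsilon^2/4)\le\delta$. Then $\min_y\hat A_y\ge A^*-\epsilon$.
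\end{IEEEproof}

\noindent\textbf{Comparison with Uniform Convergence:} Uniform convergence over all networks is informative only when $n_1\gtrsim B+dK$. By \eqref{eq:rec}, this corresponds to the single case $\Lambda=1$. Corollary~\ref{cor:net} shows that this requirement is necessary for a worst-class accuracy near one, up to the logarithmic factor, and it determines what remains possible when the requirement fails.

\subsection{Label Noise and Single Heads}

For overall accuracy, a noise-free learner can be converted into a learner for noisy labels at the cost of logarithmic factors and powers of $1/\epsilon$~\cite{dmy}. The next theorem, proved in Appendix~\ref{app:noise}, shows that this fails for the worst class.

\begin{theorem}\label{thm:noise}
Let $n_y\ge\epsilon^{-2}$ for all $y$. There is a finite $(0,\lceil1/\epsilon\rceil)$-compressible model class with both of the following properties.
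\begin{itemize}
\item[(a)] Without noise, accuracy $1-\epsilon$ on every class is achievable with only $\lceil\epsilon^{-2}\rceil$ samples per class.
\item[(b)] For every learner at $\bn$, there is a problem with $A^*\ge1-\epsilon$ on which $\min_y\E[A_y(g)]\le1/\Lambda_{0,\epsilon^2}+2\epsilon$.
\end{itemize}
\end{theorem}

If every class has $K^{o(1)}$ samples, then $\Lambda_{0,\epsilon^2}\to\infty$, so noise of rate $\epsilon$ lowers the optimum from $1-\epsilon$ to at most $2\epsilon+o(1)$. By Corollary~\ref{cor:net}, no equally compressible class suffers a larger loss, up to the stated tolerances.

Algorithm~\ref{alg} returns a mixture of heads. Retraining the last layer with a weighted or logit-adjusted loss~\cite{choi,menon,kini} returns one head, whose decision regions in feature space are convex. Appendix~\ref{app:single} shows that this restriction alone is costly.

\begin{theorem}\label{thm:single}
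Let $\cH$ be the linear classifiers on $\mathbb Q^5$, and let $\bn$ be any profile. Suppose that a learner always returns a deterministic classifier whose region for class $1$ is convex. Then there is a noise-free problem on which
\begin{align}
\E\big[\min_yA_y(g)\big]\le3(n_1/K)^{1/3}.
\end{align}
\end{theorem}

For instance, let class $1$ have $\sqrt K$ samples and every other class $K^2$. A single head can guarantee at most $3K^{-1/6}$. For large $K$, Algorithm~\ref{alg} guarantees $1/2-\epsilon$ on all classes simultaneously, with high probability.

\section{Results for Common Imbalance Types}\label{sec:ex}

Consider $\cN(B,d)$ as $K\to\infty$, with $d\to\infty$, $d=K^{o(1)}$, and $N$ polynomial in $K$. Unless stated otherwise, let $B=K^{o(1)}$. For fixed $\epsilon$, both choices of $(b,c)$ in \eqref{eq:sandwich} then give $k_y=n_yK^{o(1)}$ for classes of polynomial size. Table~\ref{tab} lists profiles for which the two values of $\Lambda$ eventually agree. Letting $\epsilon\to0$ gives $\alpha(\bn)\to1/\Lambda$.

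\begin{table}[t]
\centering
\caption{The optimal worst-class accuracy converges to $1/\Lambda$. The parameters $\beta,\theta>0$, $0<\mu<1$, and $m$ are fixed. Quantities inside $\lceil\cdot\rceil$ are assumed not to be integers.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{0.52\linewidth}|l|}
\hline
Profile & $\Lambda$\\\hline
All classes have at least $K^\beta$ samples, and a constant fraction have $K^{\beta+o(1)}$ & $\lceil1/\beta\rceil$\\\hline
$K^\mu$ classes have $K^\beta$ samples, and the rest have $K^2$ & $\min\{\lceil\frac1\beta\rceil,\lceil\frac\mu\beta\rceil+1\}$\\\hline
$n_y=K^\beta y^\theta$ & $\big\lceil\frac{\log(1+\theta/\beta)}{\log(1+\theta)}\big\rceil$\\\hline
$B=K^2$; $m$ classes have $K^\beta$ samples with $\beta<2$, and the rest have $K^3$ & $m+1$\\\hline
\end{tabular}
\end{table}

Each row follows from \eqref{eq:rec}. In the first, $T_j=K^{(j-1)\beta+o(1)}$. This row includes the long-tail and step profiles of~\cite{choi} at a fixed imbalance ratio. In the second, the same formula holds until a majority class enters the sum, which happens when $(j-2)\beta>\mu$; then $T_j>K$. In the third, $T_j=K^{e_j+o(1)}$ with $e_1=0$ and $e_{j+1}=\beta+(1+\theta)e_j$. In the last, the $m$ minority classes have $k_y=1$, so $T_{m+1}=m+1$ and $T_{m+2}>K$.

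The second row shows that the imbalance ratio and the smallest class size do not determine the optimum, since it also depends on the number of minority classes. The last row shows the cost of a trainable backbone: for $1<\beta<2$, the same profile with $B=K^{o(1)}$ has $\Lambda=1$. Finally, in the first three rows, \eqref{eq:budget} below shows that only $o(K)$ classes fail the first round of Algorithm~\ref{alg}. Balanced accuracy tending to one is therefore achievable even when the worst-class accuracy is limited to $1/\Lambda$.

\section{Conclusion}\label{sec:con}

We have characterized the per-class accuracies that noise-free imbalanced data can guarantee for every model class, and we have made the answer explicit for networks. The limits hold in the worst case over distributions, so particular datasets may be easier, and we have not optimized the constants. The general learner of Theorem~\ref{thm:main} is not computationally efficient. With noise, our bound is tight over the compressible classes as a group, but a characterization for each individual model class remains open.

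\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Part (a).} For each pool, fix one run of the following procedure. Start with the set $\cQ$ of all arrangements. While $\cQ$ is nonempty, it contains some $q$ whose live labels satisfy $\sum a_y\le1$, because $\ba$ is not blocked. Record this set of labels as $V(q)$, and delete $q$ from $\cQ$.

Consider a realizable $y$-completion and its $n_y+1$ exchanges. When one of them, say $q$, is deleted, we have $y\in V(q)$ unless at most $\epsilon(n_y+1)$ of them are still present, counting $q$. Hence $y\notin V(q)$ for at most $\epsilon(n_y+1)$ of them.

Given the training data and a test point $x$, the learner lists all $N+1$ instances in a uniformly random order. This defines a pool and an arrangement $q$ with query $x$. Set $g(y|x)=a_y\Pr[y\in V(q)]$, where the probability is over the order. Then $\sum_yg(y|x)\le1$.

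Suppose that the problem is noise-free and the test point is drawn from $P_y$. Condition on the ordered pool and its true labels, which form a realizable $y$-completion. By exchangeability, the position of the test point is uniform among the $n_y+1$ positions of class $y$. Thus $\E[A_y(g)]\ge(1-\epsilon)a_y$.

\smallskip
\emph{Part (b).} Write $m_y=rn_y$. Suppose that $\cQ$ witnesses that $(\ba-\epsilon)_+$ is $\epsilon$-blocked at $r\bn$. For any arrangement $q$ of the same pool, run the learner of Proposition~\ref{pro:boost} on $m_z$ draws with replacement from the members of each class $z$ of $q$. With $\bar g$ its output, define
\begin{align*}
s(q,y)=\E\big[(a_y-\bar g(y|x_q))_+\big].
\end{align*}
Let $\mathcal I$ be the set of pairs $(q,y)$ such that $q\in\cQ$, $y$ is live at $q$, and $a_y>\epsilon$. For fixed $q\in\cQ$, the labels with $(q,y)\in\mathcal I$ satisfy $\sum(a_y-\epsilon)>1$ and $\sum\bar g(y|x_q)\le1$. Hence they satisfy $\sum(s(q,y)-\epsilon)>0$. Summing over $q$ gives
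\begin{align}\label{eq:short}
\sum_{(q,y)\in\mathcal I}s(q,y)>\epsilon|\mathcal I|.
\end{align}

Now group the pairs in $\mathcal I$ by their completions. A completion determines $y$, which is the class with an extra member. Let $F$ be its set of $m_y+1$ exchanges. Liveness depends only on the completion, so the group is exactly $(F\cap\cQ)\times\{y\}$, and $|F\cap\cQ|>\epsilon(m_y+1)$.

The uniform distributions on the classes of the completion form a noise-free problem. In this problem, a test point of class $y$ is the query of a uniformly chosen $q\in F$. The $m_y$ training draws of class $y$ all avoid the position of this query with probability
\begin{align*}
\Big(1-\frac1{m_y+1}\Big)^{m_y}\ge\frac1e.
\end{align*}
Conditional on that event, the training data have exactly the law used to define $s(q,y)$. Therefore \eqref{eq:pointwise} gives
\begin{align*}
\sum_{q\in F}s(q,y)\le\frac{2e}{k}(m_y+1)\le\epsilon^2(m_y+1)<\epsilon|F\cap\cQ|.
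\end{align*}
Summing over the groups contradicts \eqref{eq:short}.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We show that the validation tests are accurate, that few classes fail in each round, and that an unsatisfied class would produce a confusion tree of weight above one. Write $b=b_+$, $c=c_+$, $\eta=\epsilon/6$, and $\lambda=\log(2N/\delta)\ge1$. Note that $R\le3/\epsilon$. The classes of $Z$ have $k_y=1$, so they can be arranged in a path that is a confusion tree. Hence $\sum_{y\in Z}a_y\le1$ and $R'\ge0$.

\smallskip
\emph{Step 1: the tests are accurate.} We use a standard argument for reusing a holdout set with threshold tests; cf.~\cite{dwork}. Fix $y\in S_1$, and consider a modified run in which $y$ is never removed. Its classifiers are independent of the class-$y$ part of $D_\hold$. They coincide with the actual classifiers in every round with $y\in S_\ell$. This part of $D_\hold$ has at least $c/4$ samples. By Hoeffding's inequality, every holdout accuracy used by the algorithm is thus within $\eta$ of the true accuracy, except with probability
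\begin{align*}
2KR\,e^{-c\eta^2/2}\le2KR\,e^{-97\lambda/\epsilon}\le\delta/2.
\end{align*}

\smallskip
\emph{Step 2: few classes fail.} Let $m_y=\lceil n_y/2\rceil$, and let $\tilde A_y(h)$ be the class-$y$ accuracy of $h$ on $D_\model$. Write $m_U=\sum_{y\in U}m_y$, and define $n_U$ likewise. Fix a set $S$ of $M$ classes, a subset $U\subseteq S$, a string of $B$ bits, and a sequence of at most $dM$ positions in $D_\model$. Let $h$ be the classifier built from these bits and samples by the rule for $S$. The samples at all other positions are independent of $h$. With $z=B+4dM\lambda$, Hoeffding's inequality gives
\begin{align}\label{eq:pooled}
\sum_{y\in U}m_y\big(\tilde A_y(h)-A_y(h)\big)\le dM+\sqrt{m_Uz/2},
\end{align}
except with probability $e^{-z}$. For a given $M$, the number of choices is at most
\begin{align*}
K^M2^M2^B(N+1)^{dM}\le2^B(2N)^{2dM}.
\end{align*}
So \eqref{eq:pooled} holds for all choices at once, except with probability $\sum_{M\ge1}(\delta/2N)^{2M}\le\delta/2$. From now on, assume this event and the event of Step 1.

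Let $U=U_\ell$ be the set of classes in $S_\ell$ that fail round $\ell$. Suppose that it is nonempty, and let $M=|S_\ell|$. For $y\in U$,
\begin{align*}
A_y(h_\ell)<\hat A_y-\eta\le\tilde A_y(h_\ell)-\eta,
\end{align*}
because $h_\ell$ fits the class-$y$ samples of $D^+$. Using \eqref{eq:pooled} and $\sqrt{m_Uz/2}\le\eta m_U/2+z/(4\eta)$, we obtain
\begin{align*}
m_U\le\frac{2dM}\eta+\frac z{2\eta^2}\le\frac z{\eta^2}.
\end{align*}
Thus $n_U\le72(B+4dM\lambda)/\epsilon^2$. Since $U\cap Z=\emptyset$, we have $n_U>b=144B/\epsilon^2$, and so
\begin{align}\label{eq:budget}
n_{U_\ell}\le576\,d\lambda|S_\ell|/\epsilon^2.
\end{align}
Every $y\notin Z$ has $k_y\le2n_y/c$. By the choice of $c$,
\begin{align}\label{eq:room}
\sum_{y\in U_\ell}k_y\le\frac{\epsilon|S_\ell|}6\le\frac{|S_\ell|}{2R}.
\end{align}
This also holds when $U_\ell$ is empty.

\smallskip
\emph{Step 3: every class is satisfied.} Suppose that some class $o$ lies in $S_{R'+1}$. For $y\in S_1$, let $\tau_y$ be the last round that $y$ fails, with $\tau_y=0$ if there is none. A class in $S_\ell$ has passed fewer than $t_y$ rounds before round $\ell$, and it has passed all rounds strictly between $\tau_y$ and $\ell$. Hence
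\begin{align}\label{eq:time}
\tau_y+t_y\ge\ell\quad\text{whenever }y\in S_\ell.
\end{align}

Grow a tree from the root $o$ in stages $\ell=R',\ldots,1$. At stage $\ell$, every node $y$ with $\tau_y=\ell$ receives $k_y$ children, chosen among the unused classes $v\in S_\ell$ with $\tau_v<\ell$. We check that there are enough of them. The sets $S_j$ decrease, so \eqref{eq:room} gives
\begin{align*}
\sum_{j\ge\ell}\sum_{y\in U_j}k_y\le|S_\ell|/2.
\end{align*}
The left side bounds the number of classes with $\tau_y\ge\ell$, so at least $|S_\ell|/2$ classes of $S_\ell$ have $\tau_v<\ell$. It also bounds the total number of children requested in stages $R',\ldots,\ell$. Finally, the root does not use up a candidate, since $\tau_o\ge\ell$ whenever a request is made at stage $\ell$.

The result is a confusion tree whose leaves have $\tau_v=0$. By \eqref{eq:time}, a child $v$ of $y$ satisfies $t_v\ge\tau_y-\tau_v$. Along any branch, the sum of the $t_y$ is therefore at least $t_o+\tau_o\ge R'+1$. Place the classes of $Z$ in a path above $o$. Every branch now has $\sum t_y\ge R+1$, and hence $\sum a_y>1$. This contradicts $W_{b,c}(\ba)\le1$.

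\smallskip
Consequently, for every $y$, at least $t_y$ members of $\mathcal E$ have class-$y$ accuracy at least $\hat A_y-3\eta$. As $a_y-\epsilon/2\le t_y/R\le1$, we conclude that
\begin{align*}
A_y(g)\ge\frac{t_y}R\Big(\hat A_y-\frac\epsilon2\Big)\ge a_y\hat A_y-\epsilon.
\end{align*}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $b=b_-$, $c=c_-$, $\eta=\epsilon/4$, and $L=\lceil2/\epsilon\rceil\le3/\epsilon$. Call a class \emph{small} if $n_y\le b$. Suppose that $\ba$ is achievable but $W_{b,c}((\ba-\epsilon)_+)>1$.

\smallskip
\emph{Step 1: a shallow tree.} Take a confusion tree with the fewest nodes among those whose branches all have $(\ba-\epsilon)_+$-weight above one. No node has weight zero. Indeed, the subtree of such an internal node could be replaced by the subtree of one of its children, and the parent of such a leaf could be made a leaf. Thus $a_u>\epsilon$ at every node. Delete all levels below level $L$. If at least $L$ small classes remain, replace the tree by a path of $L$ of them. We obtain a confusion tree with at most $L$ levels and at most $L$ small nodes, in which
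\begin{align}\label{eq:heavy}
\sum_{u\in\text{branch}}(a_u-2\eta)>1\quad\text{for every branch}.
\end{align}
An original branch satisfies \eqref{eq:heavy} by assumption. Any other branch has $L$ terms, each above $\epsilon/2$.

\smallskip
\emph{Step 2: a random problem.} Identify an integer $t$ with the instance $(1,t,\ldots,t^{d/2-1})$. Let $Q=\lceil5N^2/\eta^3\rceil$. Give the leaves consecutive blocks of $Q$ positive integers in depth-first order. The blocks below a node $u$ then form an integer interval $I_u=\{l_u,\ldots,r_u\}$. A \emph{random descent} from $u$ moves to a uniformly chosen child until it reaches a leaf. Let $\nu_u$ be the law of a uniform integer in the block of that leaf.

Each internal node $u$ draws, for each child $v$, $\lceil n_u/(\eta k_u)\rceil$ \emph{atoms} from $\nu_v$. Each leaf $u$ draws $\lceil n_u/\eta\rceil$ atoms from $\nu_u$. All draws are independent. Let $P_u$ be uniform on the atoms of $u$, counted with multiplicity. Each class $u$ outside the tree is a point mass at its own further integer, which is its only atom and forms its interval $I_u$. Such a class is given level one.

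There are at most $N/\eta+2K\le3N/\eta$ atoms, and two given atoms coincide with probability at most $1/Q$. Hence the event $G$ that all atoms are distinct has probability at least $1-\eta$.

\smallskip
\emph{Step 3: on $G$, the problem is noise-free.} On the integers, the function $(t-z+1)_+-2(t-z)_++(t-z-1)_+$ is the indicator of $z$. So one hidden ReLU layer computes the indicator $\psi_u$ of the atoms of each small node $u$ of the tree. This uses at most $L\le d/2$ outputs and involves at most $2Lb/\eta\le24b/\epsilon^2$ atoms. All parameters and unit indices are integers bounded by a polynomial in $N/\epsilon$, so each atom costs $O(\log(2N/\epsilon))$ bits. The total is less than $B$ when $C$ is large. Give these classes the scores $\kappa^{L+1}\psi_u(t)$, where $\kappa$ will be large.

For every other class $u$, let $Y_u$ be the set of atoms in $I_u$ that belong to proper ancestors of $u$ that are not small. Give $u$ the score
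\begin{align*}
\kappa^{\mathrm{level}(u)}\big(t-l_u+\tfrac12\big)\big(r_u+\tfrac12-t\big)\prod_{z\in Y_u}(t-z)^2.
\end{align*}
Each such ancestor contributes at most $c/\eta+1$ atoms, because only the atoms drawn for one of its children can lie in $I_u$. The degree is therefore at most
\begin{align*}
2+2L(c/\eta+1)\le8/\epsilon+24c/\epsilon^2\le32d/C<d/2
\end{align*}
for $C>64$. Hence this score is linear in the instance.

At an atom of a small node, that node has the largest score once $\kappa$ is large. At an atom $t$ of any other class $u$, the score of $u$ is a positive multiple of $\kappa^{\mathrm{level}(u)}$. The small nodes have score zero at $t$, and so do the remaining descendants of $u$ whose intervals contain $t$. Classes whose intervals do not contain $t$ have nonpositive scores. The classes left are ancestors of $u$, whose scores carry lower powers of $\kappa$. So a large $\kappa$ classifies all atoms correctly.

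\smallskip
\emph{Step 4: the classes on a branch compete.} Run the learner that achieves $\ba$ on the random problem, without conditioning on $G$. Let $\bar g=\E[g]$, where the expectation includes the atoms. Generate the training data by drawing indices of atoms, independently of their values.

A node $u$ has at least $n_u/\eta$ atoms, so a given index is drawn with probability at most $\eta$. Conditional on not being drawn, that atom keeps its original law and is independent of the training data. The average of these laws over the atoms of $u$ is $\nu_u$. Therefore
\begin{align*}
\E[A_u(g)]\le\E_{t\sim\nu_u}[\bar g(u|t)]+\eta.
\end{align*}
By Step 3, $\E[A_u(g)]\ge a_u\Pr[G]\ge a_u-\eta$.

Take a random descent from the root and a uniform integer $t$ in the block of its leaf. Conditional on the descent visiting $u$, the law of $t$ is $\nu_u$. Hence
\begin{align*}
\E\Big[\sum_{u\in\text{branch}}(a_u-2\eta)\Big]\le\E\Big[\sum_{u\in\text{branch}}\bar g(u|t)\Big]\le1,
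\end{align*}
which contradicts \eqref{eq:heavy}.

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

Let $J=\lceil1/\epsilon\rceil$ and $L=\min(\Lambda_{0,\epsilon^2},J)$. Take a confusion tree for $(b,c)=(0,\epsilon^2)$ whose branches all have exactly $L$ nodes. An instance consists of a branch $(u_1,\ldots,u_L)$ and symbols $(s_1,\ldots,s_L)\in[J]^L$. A model $h_\sigma$ assigns a secret $\sigma_u\in[J]$ to each node. It predicts the deepest $u_j$ with $s_j\ne\sigma_{u_j}$, or $*$ if there is none. Each class outside the tree has one additional instance of its own, which every model labels correctly.

\smallskip
\emph{Part (a).} For a node $u$ at level $j$, let $\Sigma_u$ be the set of values of $s_j$ seen in the samples of class $u$. Predict the deepest $u_j$ with $s_j\in\Sigma_{u_j}$, and give the additional instances their known labels. For realizable data, $\sigma_u\notin\Sigma_u$ for every $u$. An instance with true label $u_j$ carries the secrets of all deeper nodes, so none of them claims it. It is thus classified correctly whenever $s_j\in\Sigma_{u_j}$.

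At most $J-1$ values of $s_j$ occur in this class. By exchangeability, a test point shows a value absent from $n$ training samples with probability at most $(J-1)/(n+1)$. This is at most $\epsilon$ for $n\ge\epsilon^{-2}$. The rule also fits every realizable dataset and is determined by at most $J$ samples from each class present. Hence the model class is $(0,J)$-compressible.

\smallskip
\emph{Part (b).} Draw the secrets independently and uniformly. For a node $u$ at level $j$, a sample from $P_u$ takes the branch through $u$ given by a random descent from $u$, as in Appendix~\ref{app:lower}. Its symbols $s_1,\ldots,s_j$ are independent and uniform, and $s_i=\sigma_{u_i}$ for $i>j$. Classes outside the tree are point masses at their own instances. Then $A_u(h_\sigma)\ge1-1/J$ for all $u$, so $A^*\ge1-\epsilon$.

Take an independent random descent $(u_1,\ldots,u_L)$ from the root. Call it \emph{unseen} if, for every $i<L$, no training sample of class $u_i$ passes through $u_{i+1}$. Since $n_u/k_u\le\epsilon^2$, this fails with probability at most $(L-1)\epsilon^2\le\epsilon$. The event depends only on branches and not on secrets.

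Let $X_j$ be a test point of class $u_j$ generated along this branch. Given $u_j$ and $\sigma$, it has law $P_{u_j}$ and is independent of the training data. The secret of a node affects only those samples of its proper ancestors that pass through it. So, on an unseen branch, the secrets $\sigma_{u_1},\ldots,\sigma_{u_L}$ are still independent and uniform given the training data. Each $X_j$ then has uniform symbols, and this conditional law is the same for all $j$. It follows that
\begin{align*}
\sum_{j=1}^L\E[A_{u_j}(g)]=\sum_{j=1}^L\E[g(u_j|X_j)]\le1+L\epsilon.
\end{align*}
Thus, for some $\sigma$, some class has expected accuracy at most $1/L+\epsilon\le1/\Lambda_{0,\epsilon^2}+2\epsilon$.

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

Let $\xi=(K/n_1)^{1/3}$. We may assume that $\xi>3$. Put $m=\lceil\xi\rceil$ and $H=\lceil n_1\xi\rceil$, so that
\begin{align*}
H\binom m2\le\frac{4n_1\xi}3\cdot\frac{2\xi^2}3=\frac{8K}9\le K-1.
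\end{align*}
Take $H$ disjoint groups of $m$ integers, and select one integer from each group, independently and uniformly. Write $x(t)=(1,t,\ldots,t^4)$. Class $1$ is uniform on the $H$ points $x(t)$ with $t$ selected. For each pair $\{i,j\}$ within a group, one class is a point mass at the midpoint $(x(i)+x(j))/2$. Each remaining class is defined in the same way from its own pair of new, unselected integers.

This problem is noise-free. Give class $1$ the score zero. For a pair $\{i,j\}$, use the linear score whose value at $x(t)$ is
\begin{align*}
f_{ij}(t)-\kappa(t-i)^2(t-j)^2,
\end{align*}
where $f_{ij}$ is affine and equals $-1$ at a selected member of the pair and $2$ at an unselected member. For large $\kappa$, all these scores are negative at the selected points. A pair contains at most one selected integer, so its score at its own midpoint is at least $1/2$. Its score at the midpoint of any other pair tends to $-\infty$ as $\kappa\to\infty$.

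If the learner's region for class $1$ contains one of the midpoints, the corresponding class has accuracy zero. Otherwise, by convexity, the region contains at most one point $x(t)$ from each group. Which case occurs is determined by the learner's output, since the midpoints do not depend on the selections. At most $n_1$ groups appear in the samples of class $1$. Given the training data and the output, the selections in the other groups remain uniform. Averaging over the selections gives
\begin{align*}
\E\big[\min_yA_y(g)\big]\le\frac{n_1}H+\frac1m\le\frac2\xi,
\end{align*}
so some fixed selection satisfies the claimed bound.

\end{document}
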